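# Learning Whenever Learning is Possible: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke (2021) characterized the stochastic processes under which every measurable function can be learned in the inductive and self-adaptive settings, and showed that a single self-adaptive rule succeeds under all of them. We give a short, self-contained proof of both theorems in their original generality. The idea is to measure error by the *largest* average loss over all prefixes of the data, rather than by the limit superior of those averages. This stricter criterion requires no further assumption on the process, and its empirical version converges monotonically on every sample path. Consistency in both settings then follows from one deterministic inequality. We also give a brief proof of the companion theorem that no inductive rule succeeds under all of these processes.

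## 1. Introduction

Any guarantee that a learner will generalize rests on some assumption linking the past to the future. The weakest assumption available is that *some* learner generalizes under the process at hand. Hanneke (2021) asked whether one fixed learning rule can make do with this assumption alone, and called such a rule *optimistically universal*.

The answer depends on what the learner sees. An *inductive* learner fixes its predictor after $n$ labeled examples. A *self-adaptive* learner receives the same labels, but may revise its predictor as unlabeled test points arrive. Hanneke proved that the two settings have the same learnable processes and described these by a continuity condition. His main positive result is that an optimistically universal self-adaptive rule exists.

Much of the work in the original proofs goes into estimating a limit superior from a finite sample. We show that no such estimate is needed.

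### 1.1 Formal Definitions

The setting is that of Hanneke (2021). Let $\mathcal X$ be a nonempty separable metrizable space with Borel $\sigma$-algebra $\mathcal B$. The loss $\ell:\mathcal Y^2\to[0,\infty)$ is symmetric, vanishes exactly on the diagonal, and satisfies
$$\ell(y,y')\le c\,\big(\ell(y,y'')+\ell(y'',y')\big)$$
for a constant $c\ge1$. Its supremum $\bar\ell$ is positive and finite. There are points $\tilde y_1,\tilde y_2,\ldots\in\mathcal Y$ with $\inf_i\ell(\tilde y_i,y)=0$ for every $y$. We give $\mathcal Y$ the Borel $\sigma$-algebra of the topology generated by the open $\ell$-balls, so each $\ell(y,\cdot)$ is measurable.

For the lower bounds, fix distinct $y_0,y_1\in\mathcal Y$ and put $\Delta=\ell(y_0,y_1)/(2c)>0$. Then
$$\ell(y,y_0)+\ell(y,y_1)\ge2\Delta\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

Let $\mathbb X=(X_t)_{t\ge1}$ be an arbitrary process on $\mathcal X$. Write $X_{1:n}=(X_1,\ldots,X_n)$ and
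$$\hat\mu_{\mathbb X}(A)=\limsup_{s\to\infty}\frac1s\sum_{t=1}^s\mathbf 1_A(X_t).$$

A *self-adaptive rule* $g$ consists of measurable maps $g_{n,m}:\mathcal X^m\times\mathcal Y^n\times\mathcal X\to\mathcal Y$, for $0\le n\le m$. Its loss on a measurable target $f^\star:\mathcal X\to\mathcal Y$ is
$$\hat{\mathcal L}_{\mathbb X}(g,f^\star;n)=\limsup_{T\to\infty}\frac1T\sum_{m=n}^{n+T-1}\ell\big(g_{n,m}(X_{1:m},f^\star(X_{1:n}),X_{m+1}),\,f^\star(X_{m+1})\big).$$
An *inductive rule* consists of measurable maps $g_n:\mathcal X^n\times\mathcal Y^n\times\mathcal X\to\mathcal Y$. Its loss is given by the same formula with the prediction $g_n(X_{1:n},f^\star(X_{1:n}),X_{m+1})$. Rules may also depend measurably on a random seed $R$ independent of $\mathbb X$. Inserting or altering finitely many terms does not change these long-run averages.

A rule is *strongly universally consistent under* $\mathbb X$ if, for every measurable $f^\star$, its loss tends to $0$ almost surely as $n\to\infty$. The sets $\mathrm{SUIL}$ and $\mathrm{SUAL}$ consist of the processes under which some inductive rule, respectively some self-adaptive rule, has this property. A rule is *optimistically universal* if it has the property under every process in the corresponding set.

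### 1.2 Summary of the Main Results

The following are Theorems 5, 6 and 7 of Hanneke (2021).

**Theorem 1.** *Some self-adaptive learning rule is optimistically universal.*

**Theorem 2.** *If $\mathcal X$ is an uncountable Polish space, no inductive learning rule is optimistically universal.*

Both rest on a description of the learnable processes. Let $\mathcal C_1$ be the set of processes satisfying the next condition.

**Condition 1.** *Whenever $A_k\in\mathcal B$ and $A_k\downarrow\emptyset$, we have $\mathbb E[\hat\mu_{\mathbb X}(A_k)]\to0$.*

**Theorem 3.** $\mathrm{SUIL}=\mathrm{SUAL}=\mathcal C_1$.

Our main contribution is the proof of Theorems 1 and 3, which occupies Sections 2, 3 and 4.1. Beyond basic integration theory, it uses only the Borel–Cantelli lemma and the monotone class theorem. Theorem 2 is proved separately in Section 4.2.

### 1.3 Related Work

The closest work is Hanneke (2021), whose proofs are the only earlier ones we know. We retain several of its ideas:

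- labeling the cells of a partition at random to prove necessity;
- a countable approximating class independent of the process, for which the monotone class argument is suggested in the proof of his Lemma 23;
- minimizing a maximum of prefix averages;
- selecting a model by comparing pairwise distances before and after seeing test points.

Comparing distances on labeled and unlabeled data was used earlier for model selection by Schuurmans (1997) and Schuurmans and Southey (2002).

The difference lies in which prefixes are used. Hanneke discards the short ones, so that his maximum approximates a limit superior. The cutoff must tend to infinity, and must be coordinated with the sample size, the function class and the approximation error. His Lemmas 21, 22 and 26 arrange this, and the two rules are then analyzed separately in his Lemma 27 and Theorem 29.

We keep every prefix, which Lemma 4 below shows to be harmless. The cutoffs, the tolerance sequences and those three lemmas become unnecessary, and one inequality (Lemma 8) serves both rules. We also prove necessity directly from Condition 1, without the missing-mass reformulation of his Lemma 14 and Corollary 15.

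Lemma 4 is an argument of Dini type. Other reformulations of Condition 1, and uniformity properties of empirical frequencies, are studied for contextual bandits by Blanchard, Hanneke and Jaillet (2023a,b). The online setting, in which labels keep arriving, is treated by Blanchard (2022) and Hanneke (2022). We use no results from these papers.

Our proof of Theorem 2 follows Hanneke's diagonal construction, which draws on Adams and Nobel (1998) and Nobel (1999). It pads the data with a fixed point, as he suggests after his Corollary 31, and organizes the argument so that one lemma covers both of his cases. His longer construction also yields ergodic counterexamples with convergent relative frequencies (his Corollary 32). We do not reprove that refinement.

## 2. An Equivalent Expression of Condition 1

Replace the limit superior in $\hat\mu_{\mathbb X}$ by a supremum, and set
$$\nu(A)=\mathbb E\left[\sup_{s\ge1}\frac1s\sum_{t=1}^s\mathbf 1_A(X_t)\right],\qquad A\in\mathcal B.$$
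This set function is monotone and finitely subadditive.

**Lemma 4.** *$\mathbb X\in\mathcal C_1$ if and only if $\nu(A_k)\to0$ whenever $A_k\in\mathcal B$ and $A_k\downarrow\emptyset$.*

**Proof.** The "if" direction holds because $\mathbb E[\hat\mu_{\mathbb X}(A)]\le\nu(A)$.

Conversely, let $\mathbb X\in\mathcal C_1$ and $A_k\downarrow\emptyset$. The variables $\hat\mu_{\mathbb X}(A_k)$ decrease and their means tend to $0$, so they tend to $0$ almost surely. Fix a path on which they do, and fix $\varepsilon>0$. There are $j$ and $S$ such that the frequency of $A_j$ in $X_{1:s}$ is below $\varepsilon$ for all $s>S$.

For all large $k\ge j$, the set $A_k\subseteq A_j$ contains none of $X_1,\ldots,X_S$. Its frequency is then zero for $s\le S$ and below $\varepsilon$ for $s>S$. Hence the supremum in $\nu(A_k)$ tends to $0$ almost surely, and bounded convergence finishes the proof. ∎

Accordingly, for $f,f':\mathcal X\to\mathcal Y$ we use the random distances
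$$d_n(f,f')=\max_{1\le s\le n}\frac1s\sum_{t=1}^s\ell\big(f(X_t),f'(X_t)\big),\qquad d(f,f')=\sup_{n\ge1}d_n(f,f').$$
They are symmetric, bounded by $\bar\ell$, and satisfy the relaxed triangle inequality with the same constant $c$. The long-run average loss of a fixed predictor $f$ is at most $d(f,f^\star)$. Most importantly, on every sample path,
$$d_n(f,f')\uparrow d(f,f').\tag{2}$$

## 3. Necessity and Sufficiency of Condition 1

We prove Theorem 3 through the inclusions $\mathrm{SUIL}\subseteq\mathrm{SUAL}\subseteq\mathcal C_1\subseteq\mathrm{SUIL}$.

**Lemma 5.** $\mathrm{SUIL}\subseteq\mathrm{SUAL}$.

**Proof.** An inductive rule is a self-adaptive rule that ignores $X_{n+1},\ldots,X_m$. ∎

**Lemma 6.** $\mathrm{SUAL}\subseteq\mathcal C_1$.

**Proof.** Let $g$ be strongly universally consistent under $\mathbb X$, and let $A_k\downarrow\emptyset$ in $\mathcal B$. Put $Z=\lim_k\hat\mu_{\mathbb X}(A_k)$. By bounded convergence, it suffices to show $\mathbb E[Z]=0$.

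Set $A_0=\mathcal X$. For a bit sequence $b=(b_k)_{k\ge0}$, let $f^\star_b$ equal $y_{b_k}$ on $A_k\setminus A_{k+1}$. These sets partition $\mathcal X$, and $f_b^\star(x)$ is jointly measurable in $(b,x)$. Draw the bits as independent fair coins, independent of $(\mathbb X,R)$, and write $L_n=\hat{\mathcal L}_{\mathbb X}(g,f_b^\star;n)$.

Fix $n$ and condition on $(\mathbb X,R)$. Choose $k$ with $X_1,\ldots,X_n\notin A_k$. The training labels, and hence all predictions, depend only on $b_0,\ldots,b_{k-1}$. A test point in $A_k$ is labeled by a fair bit of index at least $k$, so by (1) its conditional expected loss is at least $\Delta$. Since losses are bounded, the reverse Fatou inequality gives
$$\mathbb E[L_n\mid\mathbb X,R]\ge\Delta\,\hat\mu_{\mathbb X}(A_k)\ge\Delta Z.$$
Thus $\mathbb E[L_n]\ge\Delta\,\mathbb E[Z]$ for all $n$. But $L_n\to0$ almost surely for each fixed $b$, so Fubini's theorem and bounded convergence give $\mathbb E[L_n]\to0$. ∎

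For sufficiency, let $\mathcal A$ be the algebra generated by a countable base of $\mathcal X$. It is countable and generates $\mathcal B$. List as $f_1,f_2,\ldots$, allowing repetitions, the functions that take finitely many values, all among the $\tilde y_i$, each on a set in $\mathcal A$. This list does not depend on the process. Given a target $f^\star$, put
$$\mathcal F_k=\{f_1,\ldots,f_k\},\qquad e_k=\min_{f\in\mathcal F_k}d(f,f^\star).$$

**Lemma 7.** *If $\mathbb X\in\mathcal C_1$ and $f^\star$ is measurable, then $e_k\to0$ almost surely.*

**Proof.** Let $\Lambda$ consist of the sets $B\in\mathcal B$ with $\inf_{A\in\mathcal A}\nu(A\triangle B)=0$. Clearly $\mathcal A\subseteq\Lambda$. If sets $B_k\in\Lambda$ increase or decrease to $B$, then $B_k\triangle B\downarrow\emptyset$. Lemma 4 and the bound
$$\nu(A\triangle B)\le\nu(A\triangle B_k)+\nu(B_k\triangle B)$$
then give $B\in\Lambda$. By the monotone class theorem, a family that contains an algebra and is closed under monotone limits contains the generated $\sigma$-algebra. So $\Lambda=\mathcal B$.

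Fix $\varepsilon>0$. The measurable sets $D_i=\{x:\ell(\tilde y_i,f^\star(x))<\varepsilon\}$ cover $\mathcal X$. By Lemma 4 there is an $r$ such that $U=\mathcal X\setminus\bigcup_{i\le r}D_i$ has $\nu(U)<\varepsilon$. For $i\le r$, choose $A_i\in\mathcal A$ with $\nu(A_i\triangle D_i)<\varepsilon/r$. Then $E=U\cup\bigcup_{i\le r}(A_i\triangle D_i)$ has $\nu(E)<2\varepsilon$.

Let $f(x)=\tilde y_i$ for the first $i\le r$ with $x\in A_i$, and $f(x)=\tilde y_1$ if there is none. This function is on our list. For $x\notin E$, such a first index $i$ exists and satisfies $x\in D_i$. Hence $\ell(f(x),f^\star(x))\le\varepsilon+\bar\ell\,\mathbf 1_E(x)$ for all $x$, and
$$\mathbb E\big[\lim_k e_k\big]\le\mathbb E[d(f,f^\star)]\le\varepsilon+\bar\ell\,\nu(E)\le(1+2\bar\ell)\,\varepsilon.$$
Let $\varepsilon\to0$. ∎

Let $h_{n,k}$ be the first member of $\mathcal F_k$ that minimizes $d_n(\cdot,f^\star)$. As a function of training data $(x_{1:n},z_{1:n})\in\mathcal X^n\times\mathcal Y^n$, it is the first minimizer of $\max_{s\le n}\frac1s\sum_{t\le s}\ell(f(x_t),z_t)$. It is chosen by comparing finitely many measurable quantities, so its predictions are measurable.

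Both of our rules predict with $h_{n,k}$, and they differ only in how they choose $k$. The relevant sample size is
$$N_k=\min\big\{n\ge k:\ d(f,f')\le2d_n(f,f')\text{ for all }f,f'\in\mathcal F_k\big\}.$$
By (2), each of these finitely many inequalities holds for all large $n$ (trivially so if $d(f,f')=0$), and once true it remains true. Thus $N_k$ is a random variable that is finite on every path. It does not depend on the target.

**Lemma 8.** *On every path and for every target, $n\ge N_k$ implies $d(h_{n,k},f^\star)\le5c^2e_k$.*

**Proof.** Write $h=h_{n,k}$, and let $f\in\mathcal F_k$ attain $e_k$. Then $d_n(h,f^\star)\le d_n(f,f^\star)\le e_k$, so $d_n(h,f)\le2ce_k$. Since $n\ge N_k$, we get $d(h,f)\le4ce_k$. Therefore $d(h,f^\star)\le c(4ce_k+e_k)\le5c^2e_k$. ∎

An inductive rule tailored to the law of $\mathbb X$ can simply wait until $N_k$ has probably passed.

**Lemma 9.** $\mathcal C_1\subseteq\mathrm{SUIL}$.

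**Proof.** Given $\mathbb X\in\mathcal C_1$, choose positive integers $n_1<n_2<\cdots$ with $\mathbb P(N_k>n_k)\le2^{-k}$. They do not depend on the target. Let $g$ predict with $h_{n,k}$ when $n_k\le n<n_{k+1}$, and with $f_1$ when $n<n_1$.

By the Borel–Cantelli lemma, almost surely $N_k\le n_k$ for all large $k$. For those $k$ and any measurable $f^\star$, Lemma 8 gives
$$\hat{\mathcal L}_{\mathbb X}(g,f^\star;n)\le d(h_{n,k},f^\star)\le5c^2e_k\qquad(n_k\le n<n_{k+1}).$$
The right side tends to $0$ almost surely by Lemma 7. ∎

Lemmas 5, 6 and 9 prove Theorem 3.

## 4. Optimistically Universal Learning

### 4.1 Existence in the Self-Adaptive Setting

A self-adaptive rule does not need the law of $N_k$, because the test points eventually reveal whether $N_k>n$. For $1\le n\le m$, define
$$K_{n,m}=\max\big\{k\le n:\ d_m(f,f')\le2d_n(f,f')\text{ for all }f,f'\in\mathcal F_k\big\}.\tag{3}$$
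The index $k=1$ always qualifies, and $K_{n,m}$ is a measurable function of $X_{1:m}$. Let $g$ be the rule that predicts
$$h_{n,K_{n,m}}(X_{m+1}),$$
using $f_1$ when $n=0$. Its definition does not involve the law of $\mathbb X$.

**Proof of Theorem 1.** Fix a path, a measurable target and $n\ge1$. By (2), an index $k\le n$ passes the test in (3) for every $m$ if $N_k\le n$, and fails it for all large $m$ otherwise. So for all large $m$,
$$K_{n,m}=K_n:=\max\{k:N_k\le n\}.$$
All but finitely many predictions are therefore made by $h_{n,K_n}$, and Lemma 8 gives
$$\hat{\mathcal L}_{\mathbb X}(g,f^\star;n)\le d(h_{n,K_n},f^\star)\le5c^2e_{K_n}.$$
Since every $N_k$ is finite, $K_n\to\infty$. If $\mathbb X\in\mathrm{SUAL}$, then $\mathbb X\in\mathcal C_1$ by Lemma 6, so $e_{K_n}\to0$ almost surely by Lemma 7. ∎

### 4.2 Nonexistence in the Inductive Setting

Every uncountable Polish space carries a Borel probability measure $\pi$ that gives each point mass zero (Parthasarathy, 1967, Chapter II, Theorem 8.1). Fix such a $\pi$ and a point $x_*\in\mathcal X$. Suppose, for contradiction, that an inductive rule $g$ is optimistically universal. By Theorem 3, it is strongly universally consistent under every process in $\mathcal C_1$.

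Let $W_1,W_2,\ldots$ be i.i.d. with law $\pi$, independent of $R$. An infinite word $w$ over $\{0,1,*\}$ specifies the data
$$(X_t,Y_t)=\begin{cases}(W_t,\,y_{w_t})&\text{if }w_t\in\{0,1\},\\ (x_*,\,y_0)&\text{if }w_t=*.\end{cases}$$
For $b\in\{0,1\}$, put
$$I_n^b=\int\ell\big(g_n(X_{1:n},Y_{1:n},x),y_b\big)\,\pi(dx),\qquad r_n^b(w)=\mathbb E[I_n^b].$$
The number $r_n^b(w)$ depends only on $w_{1:n}$, and (1) gives $r_n^0(w)+r_n^1(w)\ge2\Delta$.

**Lemma 10.** *If the letter $b$ has upper density $\rho>0$ in $w$, and the letter $1-b$ has density zero, then $r_n^b(w)\to0$.*

**Proof.** Condition on the points $W_t$ with $w_t=1-b$. They form a countable set $V$, which almost surely omits $x_*$. We work under the conditional law.

For each $A\in\mathcal B$, the strong law of large numbers gives $\hat\mu_{\mathbb X}(A)\le\pi(A)+\mathbf 1_A(x_*)$ almost surely. The right side is a finite measure, so the conditioned process is in $\mathcal C_1$.

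Let $f^\star$ equal $y_{1-b}$ on $V$, $y_0$ at $x_*$, and $y_b$ elsewhere. It is measurable. Since $\pi(V\cup\{x_*\})=0$, almost surely $Y_t=f^\star(X_t)$ for all $t$.

Given also $X_{1:n}$ and $R$, the points $X_t$ with $t>n$ and $w_t=b$ are i.i.d. with law $\pi$. Counting only their losses, the strong law gives
$$\hat{\mathcal L}_{\mathbb X}(g,f^\star;n)\ge\rho\,I_n^b\quad\text{almost surely}.$$
Consistency forces $I_n^b\to0$ almost surely. Removing the conditioning and applying bounded convergence proves the lemma. ∎

**Proof of Theorem 2.** We build finite words $u_0,u_1,\ldots$, each extending the last, with $u_0$ empty.

Given $u_{k-1}$, extend it by endlessly repeating the block of $k$ stars followed by a $1$. Lemma 10 applies to this infinite word with $b=1$. It therefore has a prefix, of some length $n_k>|u_{k-1}|$, for which $r^1_{n_k}<\Delta$, and hence $r^0_{n_k}>\Delta$. Let $u_k$ be that prefix followed by $n_k$ zeros.

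Let $w$ be the limit of the words $u_k$. The letter $0$ has upper density at least $1/2$ in $w$. Beyond $u_{k-1}$, every $1$ is immediately preceded by at least $k$ stars. As this holds for every $k$, the letter $1$ has density zero. Lemma 10 with $b=0$ gives $r_n^0(w)\to0$, contradicting $r^0_{n_k}(w)>\Delta$ for all $k$. ∎

## 5. Extensions

### 5.1 Weak Universal Consistency

The proofs of Lemmas 6 and 10 need only convergence in probability, since the losses are bounded. Theorems 1–3 therefore also hold for weak consistency, as Hanneke (2021) observed for his own proofs.

### 5.2 Inductive Learning to a Fixed Accuracy

The obstruction in Theorem 2 disappears if the accuracy is fixed in advance. By (2), learning by enumeration in the manner of Gold (1967) then suffices.

**Corollary 11.** *For each $\varepsilon>0$ there is one inductive rule with the following property. For every $\mathbb X\in\mathcal C_1$ and every measurable $f^\star$, almost surely its predictor is eventually a fixed function $f$ with $d(f,f^\star)\le\varepsilon$.*

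**Proof.** Output the first $f_i$ with $i\le n$ and $d_n(f_i,f^\star)\le\varepsilon$, or $f_1$ if there is none. By Lemma 7, almost surely there is a least $i$ with $d(f_i,f^\star)\le\varepsilon$. This index qualifies for all $n\ge i$. By (2), each smaller index fails for all large $n$. ∎
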